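\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\smax}{\overline{\sigma}}
\begin{document}

\title{Volatility control and many-mode optimal switching in continuous time are not semi-tractable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A family of problems is semi-tractable if accuracy $\varepsilon$ in dimension $d$ costs $\varepsilon^{-o(d)}$, up to factors depending on $d$. We prove that this fails for two continuous time control problems with nondegenerate noise, for all randomised algorithms that access the payoff by point evaluations. In the uncertain volatility model with $d$ assets and a volatility band of relative half-width $\eta>0$, at least $\varepsilon^{-(1-\D)d+o(1)}$ evaluations are needed, already for calls on portfolios of Lipschitz single-asset claims. Here $\D$ is the minimal entropy dimension of a one-dimensional martingale with volatility in the band. For these payoffs the semi-tractability index equals $1-\D$. It lies between $\eta^2/1600$ and $\eta^2$ and tends to $1$ as $\eta\to1$. For optimal switching driven by any continuous process with Gaussian density bounds, with Lipschitz rewards and nonnegative, parabolically Lipschitz costs, the worst case needs $\varepsilon^{-d+\delta}$ evaluations once the number of modes exceeds a constant depending on $d$, $\delta$ and the density bounds. A grid has exponent $d$. Our upper bounds count payoff evaluations only.
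\end{abstract}

\section{Introduction}

Monte Carlo methods are used in high-dimensional stochastic control in the hope that their rate of convergence does not deteriorate with the dimension. Belomestny, Kaledin and Schoenmakers \cite{BKS} made this hope precise. If $\mathcal C(\varepsilon,d)$ is the cost of computing a value with accuracy $\varepsilon$ in dimension $d$, their \textit{semi-tractability index} is
\begin{equation}\label{index}
\Gamma=\limsup_{d\to\infty}\,\limsup_{\varepsilon\to0}\frac{\log\mathcal C(\varepsilon,d)}{d\log(1/\varepsilon)},
\end{equation}
and semi-tractability means $\Gamma=0$. Under Gaussian bounds on the transition densities, their weighted stochastic mesh has index $0$ for optimal stopping in discrete time, and their bound in continuous time has index $2$. The discrete time result was extended in \cite{BSZ} to Markov decision processes with suitable transition densities. In both papers the bound contains a power of the number of dates whose degree is linear in $d$. It therefore gives no semi-tractability in continuous time.

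Is this a defect of the mesh, or can nondegenerate control problems in continuous time really have a positive index? If only the drift is controlled, multilevel Picard methods reach the cost $O(\varepsilon^{-2-\delta})$ under regularity assumptions \cite{HJK}. The classical lower bound of Chow and Tsitsiklis \cite{CT} concerns deterministic algorithms, and Rust \cite{Rust} showed that randomisation can circumvent it. The lower bounds for randomised algorithms in \cite{KMN} and \cite{Bel} use deterministic transitions, which let the controller steer exactly to a hidden reward. We know of no published lower bound for randomised algorithms with an exponent proportional to $d$ in either of the two nondegenerate models below.

The first model is the uncertain volatility model \cite{ALP,Lyons}. Its value function solves the Black--Scholes--Barenblatt or $G$-heat equation \cite{Peng}, a standard test case for simulation methods for fully nonlinear equations \cite{KLP,ACL}. We show that every band $0<\smin<\smax$, however narrow, gives a positive index. For calls on portfolios of single-asset claims, with cost measured in payoff evaluations, we find the index exactly:
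\[
\Gamma=1-\D .
\]
The number $\D$ is one-dimensional in nature. It measures how singular the terminal law of a martingale with volatility in $[\smin,\smax]$ can be. As $\smax/\smin\to\infty$, the index tends to $1$, which is the index of interpolation on a full grid.

The second model is optimal switching \cite{CL,ACLP}. The controller has no influence on the $d$-dimensional state and only chooses among finitely many modes, so the setting looks ideal for simulation. We show that in every fixed dimension the optimal randomised exponent tends to the grid exponent $d$ as the number of modes grows. This holds for every continuous process that satisfies the Gaussian upper bound used in \cite{BKS}.

Several ideas come from elsewhere. Singular laws for uniformly elliptic diffusions go back to Fabes and Kenig \cite{FK}. Averaging over the position of a hidden reward is standard. The closest use of it is in \cite{Bel}, where actions write binary digits into the state; our controller can only bias the digits. The multiscale entropy estimate is in the spirit of local entropy averages \cite{HS}. Trading a change of volatility for a drift is an idea of Eldan, Mikulincer and Zhai \cite{EMZ}. The switching construction adapts the sum-check protocol \cite{LFKN} and Shamir's secret sharing \cite{Shamir}. See \cite{Pap} for control problems as games against nature, and \cite{JKRS} for query lower bounds of this algebraic kind.

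Section~\ref{sec:vol} fixes the cost model and states the results on volatility control. Section~\ref{sec:sw} treats switching and discusses the scope of the results. The proofs are given in Section~\ref{sec:proofs}.

\section{Continuous time volatility control problems}\label{sec:vol}

Fix $0<\smin<\smax$ and a bounded Borel function $b$ on $[\smin,\smax]$. A process $X$ in $\R^d$ is \textit{admissible} if, on some filtered probability space with a $d$-dimensional Brownian motion $W$,
\begin{equation}\label{sde}
dX^i_t=b(\sigma^i_t)\,dt+\sigma^i_t\,dW^i_t,\qquad X_0=0,\quad 0\le t\le 1,
\end{equation}
with progressively measurable $\sigma^i_t\in[\smin,\smax]$. We wish to compute
\[
V(g)=\sup_{X\text{ admissible}}\E\,g(X_1).
\]
The choice $b(\sigma)=-\sigma^2/2$ gives the log-prices of the uncertain volatility model, and $b=0$ gives the $G$-heat equation. A solution of \eqref{sde} with $b=0$ is called an \textit{admissible martingale}. The relative half-width of the band is
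\[
\eta=\frac{\smax-\smin}{\smax+\smin}\in(0,1).
\]

\subsection{Cost model}

An algorithm knows the dynamics. It evaluates $g$ at points that it may choose adaptively and at random, and all its other operations are free. For a class $\mathcal G$ of payoffs, consider the algorithms which, for every $g\in\mathcal G$, return $V(g)$ within $\varepsilon$ with probability at least $2/3$. Let $\mathcal C(\varepsilon,\mathcal G)$ be the infimum of their worst-case expected numbers of evaluations, and put
\[
e(\mathcal G)=\limsup_{\varepsilon\to0}\frac{\log\mathcal C(\varepsilon,\mathcal G)}{\log(1/\varepsilon)} .
\]
The index \eqref{index} of a sequence of classes $\mathcal G_d$ is $\limsup_d e(\mathcal G_d)/d$. By Markov's inequality, a mean absolute error of $\varepsilon/3$ meets our requirement. Lower bounds in this model therefore apply to the cost considered in \cite{BKS}.

Write $\|\cdot\|$ for the maximum norm. Let $\mathcal L_d$ be the class of functions with $|g|\le1$ and $|g(x)-g(y)|\le\|x-y\|$. Let $\mathcal S^s_d$ be the class of $C^s$ functions whose partial derivatives of order at most $s$ are bounded by $1$. Finally, let $\mathcal B_d\subset\mathcal L_d$ consist of the calls
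\[
g(x)=\Big(\frac1d\sum_{i=1}^d\varphi_i(x_i)-K\Big)^+,\qquad \varphi_i\in\mathcal L_1,\quad K\in[0,1].
\]
The algorithm sees values of $g$, and not the individual claims $\varphi_i$.

\subsection{Complexity analysis}

For a real random variable $Y$, let $H_r(Y)$ be the Shannon entropy of $\lfloor Y/r\rfloor$. Define
\begin{equation}\label{dim}
h(r)=\inf_X H_r(X_1),\qquad \D=\lim_{r\to0}\frac{h(r)}{\log(1/r)},
\end{equation}
where $X$ runs over the one-dimensional admissible martingales. By scaling, $\D$ depends on $\eta$ only.

\begin{thm}\label{main}
The limit in \eqref{dim} exists, and the following statements hold.
\begin{itemize}
\item[(i)] For all integers $d,s\ge1$, every $\delta>0$ and all sufficiently small $\varepsilon$,
\[
\mathcal C(\varepsilon,\mathcal B_d)\ge\varepsilon^{-(1-\D)d+\delta},\qquad
\mathcal C(\varepsilon,\mathcal S^s_d)\ge\varepsilon^{-(1-\D)d/s+\delta}.
\]
\item[(ii)] For every $\delta>0$ there is a constant $c_\delta$, independent of $d$, such that
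\[
e(\mathcal B_d)\le(1-\D+\delta)d+c_\delta .
\]
Moreover, $e(\mathcal L_d)\le d$.
\end{itemize}
\end{thm}

The next result shows that $\D$ is never equal to $1$.

\begin{thm}\label{bounds}
For every $\eta\in(0,1)$,
\[
\frac{\eta^2}{1600}\le1-\D\le\eta^2 .
\]
As $\kappa=\smax/\smin\to\infty$, one has $\D=O(\log\log\kappa/\log\kappa)$.
\end{thm}

\begin{cor}
The index of the volatility control problem equals $1-\D$ on $(\mathcal B_d)$. It lies in $[1-\D,1]$ on $(\mathcal L_d)$ and is at least $(1-\D)/s$ on $(\mathcal S_d^s)$. Hence the problem is semi-tractable on none of these classes, for any $\smin<\smax$.
\end{cor}

When $\smin=\smax$, plain Monte Carlo has exponent $2$ in every dimension. The lower bounds remain true if more controls are admitted, for instance uncertain correlations. Indeed, their proof uses only $V(0)=0$ and lower estimates for $V$.

\subsection{Payoff classes of small entropy}

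The order $\eta^2$ is not special to calls. We say that $\mathcal G\subset\mathcal L_d$ has \textit{entropy exponent} $p$ if, for some $C$ and all $R\ge1$ and $r\in(0,1)$, it contains an $r$-net for the uniform norm on $[-R,R]^d$ with at most $\exp(C(R/r)^p)$ elements. The class $\mathcal B_d$ has entropy exponent $1$, because $\mathcal L_1$ does.

\begin{prop}\label{entropy}
If $\mathcal G\subset\mathcal L_d$ has entropy exponent $p$, then
\[
e(\mathcal G)\le\eta^2d+20\sqrt d+p .
\]
\end{prop}

So any classes $\mathcal B_d\subset\mathcal G_d\subset\mathcal L_d$ with entropy exponents $o(d)$ have an index between $\eta^2/1600$ and $\eta^2$.

\section{Continuous time optimal switching problems}\label{sec:sw}

Now let $X$ be an uncontrolled continuous process in $\R^d$ with $X_0=0$, adapted to a filtration $(\mathcal F_t)_{0\le t\le1}$. There are $m$ modes, and the initial one is given. A strategy makes finitely many switches at stopping times in $[0,1]$, possibly several at once, and chooses each new mode on the basis of the information then available. A switch from $i$ to $i'$ at time $t$ costs $c_{ii'}(t,X_t)$. The final mode $I$ earns $g_I(X_1)$. The value is
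\[
V(g)=\sup\E\big[g_I(X_1)-\text{total switching cost}\big].
\]
We work under two assumptions.

\begin{description}
\item[(AP)] There are $\varkappa\ge1$ and $\alpha>0$ such that, for $u<t$, the conditional law of $X_t$ given $\mathcal F_u$ has a density bounded by
\[
\frac{\varkappa}{(2\pi\alpha(t-u))^{d/2}}\exp\Big(-\frac{|y-X_u|^2}{2\alpha(t-u)}\Big).
\]
\item[(AC)] Each $g_i$ belongs to $\mathcal L_d$. The costs take values in $[0,1]$ and are $1$-Lipschitz for the parabolic distance $\max\{|t-t'|^{1/2},\|x-x'\|\}$.
\end{description}

Assumption (AP) is the continuous time form of the density bound in \cite{BKS}, and Brownian motion satisfies it. The algorithm knows $X$ and the costs. One evaluation returns the whole vector $(g_1(x),\dots,g_m(x))$. Let $\mathcal C_m(\varepsilon)$ be the supremum, over all costs satisfying (AC), of the complexity defined in Section~\ref{sec:vol}.

\begin{thm}\label{switch}
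Assume (AP) and (AC), with $d\ge1$. For every $\delta>0$ there is $m_0=m_0(d,\delta,\varkappa,\alpha)$ such that, for all $m\ge m_0$ and all sufficiently small $\varepsilon$,
\[
\varepsilon^{-d+\delta}\le\mathcal C_m(\varepsilon)\le\varepsilon^{-d-\delta}.
\]
The upper bound is attained by deterministic evaluation on a grid.
\end{thm}

The costs in the proof vanish at some points. Strictly positive costs are possible at a logarithmic price.

\begin{cor}\label{positive}
Assume (AP) and let $\delta>0$. There is $C$ such that, for all small $\varepsilon$, some problem satisfying (AC), with at most $C\log(1/\varepsilon)$ modes and all costs at least $1/(C\log(1/\varepsilon))$, needs $\varepsilon^{-d+\delta}$ evaluations. In particular, if $c_{\min}$ denotes the infimum of the costs, no algorithm has a cost bound $C'(m/c_{\min})^p\varepsilon^{-\gamma}$ with $\gamma<d$, whatever $C'$ and $p$ are.
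\end{cor}

\paragraph{Discussion}
Table~\ref{tab} compares the indices. Its last row follows from Theorem~\ref{switch} with $\delta=1$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|}
\hline
Problem & $\Gamma$\\
\hline
Optimal stopping in discrete time \cite{BKS} & $0$\\
Volatility control, calls $\mathcal B_d$ & $1-\D>0$\\
Volatility control, Lipschitz payoffs $\mathcal L_d$ & in $[1-\D,1]$\\
Optimal switching with $m\ge m_0(d,1,\varkappa,\alpha)$ modes & $1$\\
\hline
\end{tabular}
\caption{Best possible index, with cost measured in payoff evaluations.\label{tab}}
\end{table}

The results have three limitations. First, the upper bounds say nothing about arithmetic cost. Second, we do not determine the exact index of volatility control on $(\mathcal L_d)$. Third, $m_0$ is very large and grows with $d$, and the hard switching costs depend on $\varepsilon$. Theorem~\ref{switch} thus gives no positive index for optimal stopping itself, or for a number of modes independent of $d$.

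\section{Proofs}\label{sec:proofs}

Unless stated otherwise, the constants $c,C>0$ may depend on $d$ and on the other fixed parameters. They do not depend on $\varepsilon$, $r$, $n$, the payoff or the control.

\subsection{Preliminaries}

\textit{Grids.} For small $r$ put $R=\log(1/r)$ and $\mathbb L=r\mathbb Z\cap[-R,R]$. In both models $X_1$ has Gaussian tails, uniformly in the control, so $\Pb(\|X_1\|>R)\le Cr$. Two functions of $\mathcal L_d$ that agree on $\mathbb L^d$ differ by at most $2r$ on $[-R,R]^d$. Hence the values of $g$ on $\mathbb L^d$ determine $V(g)$ up to $Cr$. This proves $e(\mathcal L_d)\le d$ and the upper bound in Theorem~\ref{switch}.

\medskip\noindent\textit{Change of drift.} Let $X$ be an admissible martingale under $\Pb^\circ$, and let $U\in[0,1]^d$. Girsanov's theorem with the bounded integrands $(b(\sigma^i)-U_i)/\sigma^i$ gives a measure $\Pb$ under which $X_t+tU$ is admissible. Both densities have bounded second moments, so for every event $E$,
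\begin{equation}\label{girs}
\Pb^\circ(E)^2\le C\,\Pb(E),\qquad \Pb(E)^2\le C\,\Pb^\circ(E).
\end{equation}
Conversely, every admissible process arises in this way with $U=0$.

\medskip\noindent\textit{Gibbs' inequality.} Call the intervals $[lr,(l+1)r)$, $l\in\mathbb Z$, the $r$-cells. Suppose that $\psi>0$, $\int\psi\le1$, and $\log\psi$ oscillates by at most $C_0$ on every $r$-cell. Comparing the law of the cell of $Y$ with the masses that $\psi$ gives to the cells, we obtain
\begin{equation}\label{gibbs}
H_r(Y)\le\log(1/r)-\E\log\psi(Y)+C_0 .
\end{equation}
With $\psi(x)=e^{-|x|}/2$ this gives $h(r)\le\log(1/r)+C$ for $r\le1$.

\medskip\noindent\textit{Products.} For a bounded Lipschitz function $f$ on $\R$, let $\mathcal Ef=\sup\E f(X_1)$ over the one-dimensional admissible martingales. The problem
\[
\partial_tu+\tfrac12\max_{\smin\le\sigma\le\smax}\sigma^2\partial_{xx}u=0,\qquad u(1,\cdot)=f,
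\]
has a bounded continuous solution which is $C^{1,2}$ for $t<1$, is nonnegative if $f$ is, and satisfies $u(0,0)=\mathcal Ef$; see \cite[Appendix C]{Peng} and \cite{DHP}. Take $f_1,\dots,f_d\ge0$ with solutions $u_i$, and a $d$-dimensional admissible martingale $X$. Since $\langle X^i,X^j\rangle=0$ for $i\ne j$, It\^o's formula shows that $\prod_iu_i(t,X^i_t)$ is a bounded supermartingale. Thus
\begin{equation}\label{prod}
\E\prod_{i=1}^df_i(X^i_1)\le\prod_{i=1}^d\mathcal Ef_i .
\end{equation}

\subsection{Proof of Theorem~\ref{main}}

Let $\D_-\le\D_+\le1$ be the lower and upper limits in \eqref{dim}.

\paragraph{Lower bound.}
Fix $\delta\in(0,1)$ and a small $r$. Choose a one-dimensional admissible martingale whose terminal law $\mu$ has entropy at most $h(r)+1$ on the $r$-cells. Let $X$ consist of $d$ independent copies of it. Put
\[
\iota(x)=-\log\mu(\text{cell of }x),\qquad T=(1+\delta)d(h(r)+1),
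\]
and $A=\{x:\sum_i\iota(x_i)\le T\}$. Markov's inequality gives $\Pb^\circ(X_1\in A)\ge\delta/2$. Define
\[
\tilde\iota(x)=\inf_{y\in\R}\Big\{\min\{\iota(y),T+1\}+\frac{T+1}{r}|x-y|\Big\},
\]
\[
g(x)=a\Big(T+1-\sum_{i=1}^d\tilde\iota(x_i)\Big)^+,\qquad a=\frac{r}{d(T+1)}\ge\frac{cr}{\log(1/r)} .
\]
Then $g\in\mathcal B_d$, with $K=0$ and $\varphi_i=r/d-r\tilde\iota/(T+1)$. Since $\tilde\iota\le\iota$, we have $g\ge a$ on $A$.

If $g(x)>0$, there is $y$ with $\|x-y\|<r$ and $\sum_i\iota(y_i)<T+1$. Such a point $y$ lies in a product of cells whose $\mu^{\otimes d}$-measure exceeds $e^{-T-1}$, and there are at most $e^{T+1}$ such products. Hence
\begin{equation}\label{vol}
\operatorname{Leb}\{g>0\}\le e^{T+1}(3r)^d .
\end{equation}
For $U\in[0,1]^d$ let $g_U=g(\cdot-U)\in\mathcal B_d$. By \eqref{girs}, $V(g_U)\ge ca$. So $V(g_U)>2\varepsilon_r$ for all $U$, where $\varepsilon_r=c'r/\log(1/r)$ and $c'$ is small. On the other hand, $V(0)=0$.

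Run an algorithm of accuracy $\varepsilon_r$ on the payoffs $0$ and $g_U$ with the same internal randomness. With probability at least $1/3$ both answers are correct, and then they differ. This can only happen if the run on $0$ evaluates a point of $\{g_U>0\}$. That run does not depend on $U$. For uniformly distributed $U$, a fixed point belongs to $\{g_U>0\}$ with probability at most \eqref{vol}. Averaging over $U$ gives $\mathcal C(\varepsilon_r,\mathcal B_d)\ge\frac13e^{-T-1}(3r)^{-d}$, that is,
\begin{equation}\label{low}
\log\mathcal C(\varepsilon_r,\mathcal B_d)\ge d\log(1/r)-(1+\delta)d\,h(r)-C .
\end{equation}
Since $\delta$ is arbitrary,
\begin{equation}\label{low2}
e(\mathcal B_d)\ge(1-\D_-)d .
\end{equation}

For smooth payoffs, mollify the indicator of the $r$-neighbourhood of $A$ at scale $r$ and multiply it by $cr^s$. The result lies in $\mathcal S^s_d$, is nonnegative, and equals $cr^s$ on $A$. Its support has volume at most $e^T(5r)^d$. So \eqref{low} also holds for $\mathcal S_d^s$, with $\varepsilon_r=c'r^s$.

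\paragraph{A moment inequality.}
Entropy controls events of constant probability. For the upper bound we have to control events of probability $\varepsilon$, and the next lemma provides this. Let $\chi_r(x)=e^{-|x|/r}/(2r)$.

\begin{lem}\label{moment}
Let $\delta>0$ and $\gamma=1-\D_++\delta$. There are $\rho\ge2$, $\theta\in(0,1)$ and $C$, depending only on $\delta,\smin,\smax$, such that for all $r=\rho^{-n}$, $n\in\mathbb N$, and all bounded Borel $f\ge1$ on $\R$,
\[
\mathcal E\big[(f*\chi_r)^\theta\big]\le C\Big(r^{-\gamma}\int f\chi_1\Big)^\theta .
\]
\end{lem}

\noindent\textit{Proof.}
Let $X$ be a one-dimensional admissible martingale. Put $t_j=1-\rho^{-2j}$ and $F_j=f*\chi_{\rho^{-j}}$. The function $\log F_j$ is $\rho^j$-Lipschitz, and $F_0(0)=\int f\chi_1$.

Consider first $G=F_1/F_0(0)$. We have
\[
\chi_{1/\rho}(y-v)\le\rho e^{|y|}\chi_1(v),\qquad
\chi_{1/\rho}*\chi_1\le\chi_1\int\chi_{1/\rho}(v)e^{|v|}\,dv\le2\chi_1 .
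\]
Therefore $G(y)\le\rho e^{|y|}$ and $\int G\chi_1\le2$. Apply \eqref{gibbs} to $X_1$ and $\psi=(1+G)\chi_1/3$, with cells of length $1/\rho$ and $C_0=2$. This gives
\[
\E\log(1+G(X_1))\le\log\rho-h(1/\rho)+\smax+4 .
\]
Let $Z=\log(1+G(X_{t_1}))$. The function $\log(1+G)$ is $\rho$-Lipschitz and $\E|X_1-X_{t_1}|\le\smax/\rho$, so
\[
\E Z\le\log\rho-h(1/\rho)+2\smax+4 .
\]
By the definition of $\D_+$ we can fix $\rho\ge2$ for which the right-hand side is at most $\gamma\log\rho-1$.

Next, $0\le Z\le\log(2\rho)+|X_{t_1}|$. Hence $\E[Z^2e^Z]\le1/\theta$ for some $\theta\in(0,1)$ independent of $f$ and $X$. It follows that
\[
\E\,G(X_{t_1})^\theta\le\E e^{\theta Z}\le1+\theta\,\E Z+\theta^2\E[Z^2e^Z]\le\rho^{\theta\gamma}.
\]

Given the path up to $t_j$, the process $u\mapsto\rho^j(X_{t_j+\rho^{-2j}u}-X_{t_j})$ is almost surely a continuous martingale on $[0,1]$ whose quadratic variation has density in $[\smin^2,\smax^2]$. It is therefore admissible. Applying the last estimate to it and to the function $f(X_{t_j}+\rho^{-j}\,\cdot)$, we obtain
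\[
\E\big[F_{j+1}(X_{t_{j+1}})^\theta\,\big|\,X_t,\ t\le t_j\big]\le\rho^{\theta\gamma}F_j(X_{t_j})^\theta .
\]
Iterate this for $j<n$. Finally, $F_n(X_1)\le F_n(X_{t_n})\exp(\rho^n|X_1-X_{t_n}|)$, and the exponential has bounded conditional expectation. \hfill$\square$

\paragraph{Upper bound.}
Take $\gamma,\theta,\rho$ from the lemma and let $r=\rho^{-n}$ be small. Put $M=r^{-\gamma d-3/\theta}$. Let $\nu_1$ have density $\chi_1$, and let $\nu=\nu_1^{\otimes d}$. We claim that, for $g\in\mathcal B_d$ and $A=\{g>0\}$,
\begin{equation}\label{claim}
\nu(A)\le1/M\quad\Longrightarrow\quad 0\le V(g)\le Cr .
\end{equation}

Let $p_i(x)=\nu_1\{y:\varphi_i(y)\ge\varphi_i(x)\}$ and $f_i=\min\{M,1/p_i\}\ge1$. Since $\nu_1\{p_i\le u\}\le u$, we have $\int f_i\chi_1\le1+\log M$. If $x\in A$, then $A$ contains the product of the sets $\{\varphi_i\ge\varphi_i(x_i)\}$. Thus $\prod_ip_i(x_i)\le1/M$, and so $\prod_if_i(x_i)\ge M$.

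Let $X$ be an admissible martingale and let $\zeta\sim\nu$ be independent of it. By the inequalities of Markov and Jensen, \eqref{prod} and Lemma~\ref{moment},
\begin{align*}
\Pb^\circ(X_1+r\zeta\in A)&\le M^{-\theta}\,\E^\circ\prod_{i=1}^d(f_i*\chi_r)^\theta(X_1^i)\\
&\le C\big(M^{-1}r^{-\gamma d}(1+\log M)^d\big)^\theta\le Cr^2 .
\end{align*}
By \eqref{girs}, the same probability is at most $Cr$ for every admissible process. Now $\E g(X_1)\le r\,\E\|\zeta\|+\Pb(X_1+r\zeta\in A)$, and \eqref{claim} follows.

The algorithm evaluates $g$ at $\lceil2M\rceil$ independent points of law $\nu$. If all values vanish, it returns $0$. Otherwise it has a point $x^\circ$ with $g(x^\circ)>0$. For $i=1,\dots,d$ in turn, it replaces the $i$th coordinate by the element of $\mathbb L\cup\{x_i^\circ\}$ that maximises $g$. The payoff stays positive, so each new coordinate maximises $\varphi_i$ on that set.

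Call the resulting point $x^*$, and put $g^*=g(x^*)$. For $y\in\mathbb L$ let $\Delta_i(y)=(\varphi_i(x^*_i)-\varphi_i(y))/d\ge0$. Evaluating $g$ at $x^*$ with the $i$th coordinate replaced by $y$ reveals $\min\{\Delta_i(y),g^*\}$. For every $x\in\mathbb L^d$,
\[
g(x)=\Big(g^*-\sum_{i=1}^d\min\{\Delta_i(x_i),g^*\}\Big)^+ .
\]
So $2d|\mathbb L|$ further evaluations determine $g$ on $\mathbb L^d$, and hence $V(g)$ up to $Cr$.

By \eqref{claim}, the error can exceed $Cr$ only if $\nu(A)>1/M$ and all samples miss $A$. This has probability at most $e^{-2}$. Consequently
\begin{equation}\label{up}
e(\mathcal B_d)\le(1-\D_++\delta)d+3/\theta ,
\end{equation}
where $\theta$ does not depend on $d$.

\paragraph{Conclusion.}
Compare \eqref{low2} with \eqref{up}, and let first $d\to\infty$ and then $\delta\to0$. This gives $\D_+\le\D_-$, so the limit \eqref{dim} exists. Statement (i) now follows from \eqref{low}, because every small $\varepsilon$ is of the form $\varepsilon_r$. Statement (ii) is \eqref{up}.

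\subsection{Proof of Proposition~\ref{entropy}}

Let $\sigma_0=(\smin+\smax)/2$, $T=1+r^2$ and $\nu=\mathcal N(0,\sigma_0^2TI)$. Put $X^r=X_1+\sigma_0r\xi$, where $\xi$ is an independent standard normal vector. We first show that, for every admissible martingale and every Borel set $A$,
\begin{equation}\label{dom}
\Pb^\circ(X^r\in A)\le2r^2+Cr^{-\Theta}\nu(A),\qquad\Theta=\eta^2d+18\sqrt d .
\end{equation}

Extend $W$ to $[0,T]$ so that $W_T-W_1=r\xi$. Let $B_t=\operatorname{diag}(\sigma^i_t/\sigma_0-1)$ for $t\le1$, and $B_t=0$ afterwards. The entries of $B_t$ are bounded by $\eta$. Define
\[
u_t=\int_0^t\frac{B_v\,dW_v}{T-v},\qquad H=\int_0^T|u_t|^2dt,
\]
\[
M=\int_0^Tu_t\cdot dW_t,\qquad M'=\int_0^Tu_t\cdot B_t\,dW_t .
\]
It\^o's formula for $(T-t)u_t$ and for $(T-t)|u_t|^2$ gives
\[
X^r=\sigma_0\Big(W_T+\int_0^Tu_t\,dt\Big),\qquad H\le2M'+\eta^2d\log(1+r^{-2}).
\]
Stop $u$ when $\int|u|^2$ reaches a given level, apply Girsanov's theorem, and let the level tend to infinity. This yields
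\begin{equation}\label{lr}
\E^\circ\big[e^{-M-H/2}\,\mathbf 1_A(X^r)\big]\le\nu(A).
\end{equation}

Both $M$ and $M'$ have quadratic variation at most $H$. Let $\vartheta\in(0,1)$ and $y=2\log(1/r)$. By the exponential supermartingale inequality, both are at most $\vartheta H/2+y/\vartheta$ outside an event of probability $2e^{-y}=2r^2$. Outside that event,
\[
M+\frac H2\le\frac{1+\vartheta}{1-\vartheta}\,\frac{\eta^2d}{2}\log(1+r^{-2})+\frac{2y}{\vartheta(1-\vartheta)} .
\]
For $\vartheta=1/(1+\sqrt d)$ the right-hand side is at most $\Theta\log(1/r)+C$. Together with \eqref{lr}, this proves \eqref{dom}.

The rest is the usual Occam argument \cite{BEHW}. Let $\mathcal N\subset\mathcal G$ be an $r$-net on $Q=[-R,R]^d$, where $R=\log(1/r)$. Evaluate $g$ at
\[
N=\lceil r^{-\Theta-2}\log(3|\mathcal N|)\rceil
\]
independent points of law $\nu$. Choose $\hat g\in\mathcal N$ within $r$ of $g$ at all sample points in $Q$, and return $V(\hat g)$.

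For $f\in\mathcal N$ let $A_f=\{x\in Q:|f(x)-g(x)|>r\}$. If $\nu(A_f)>r^{\Theta+2}$, then $f$ passes the test with probability at most $1/(3|\mathcal N|)$. So $\nu(A_{\hat g})\le r^{\Theta+2}$ with probability at least $2/3$. In that case \eqref{dom} and \eqref{girs} give
\[
|V(g)-V(\hat g)|\le Cr+2\sup_X\big[\Pb(X^r\notin Q)+\Pb(X^r\in A_{\hat g})\big]\le Cr .
\]
Since $N\le CR^pr^{-\Theta-2-p}$, the proposition follows.

\subsection{Proof of Theorem~\ref{bounds}}

Theorem~\ref{main}(i) and Proposition~\ref{entropy} give $(1-\D)d\le\eta^2d+20\sqrt d+1$ for every $d$. Hence $1-\D\le\eta^2$. For the other two bounds we construct one-dimensional admissible martingales.

\paragraph{An arbitrary band.}
Put
\[
v=\frac{\smin^2+\smax^2}2,\qquad\omega=\frac\eta2,\qquad\lambda_j=2\pi16^j,\qquad t_j=1-\frac8{v\lambda_j^2}.
\]
Take $j_0$ so large that $t_{j_0}\ge1/2$ and $\exp(-v\lambda_{j_0}^2/4)\le\omega/100$. Use $\sigma_t^2=v$ before $t_{j_0}$, and
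\[
\sigma_t^2=v\big(1-\omega\cos(\lambda_jX_t)\big),\qquad t_j\le t<t_{j+1},\quad j\ge j_0 .
\]
The coefficient is Lipschitz on each interval. It stays in the band because $\omega\le2\eta/(1+\eta^2)=(\smax^2-\smin^2)/(\smax^2+\smin^2)$.

Fix $j\ge j_0$ and let $y_l=\E\cos(l\lambda_jX_t)$ for $l=1,2$. Primes denote derivatives in the rescaled time $v\lambda_j^2t/2$. Since $|\sigma_t^2/v-1|\le\omega$ throughout, It\^o's formula gives $|y_l'+l^2y_l|\le l^2\omega$. Therefore $|y_l|\le1.01\,\omega$ for $t\ge1/2$. On $[t_j,t_{j+1})$, as $\omega\le1/2$,
\[
y_1'=-y_1+\tfrac\omega2(1+y_2)\ge-y_1+0.24\,\omega .
\]
This interval has rescaled length $4-1/64$. At its end, $y_1\ge0.24\,\omega-1.25\,\omega e^{-3.98}\ge0.21\,\omega$. The remaining rescaled time is $1/64$, and during it $y_1'\ge-2.01\,\omega$. Hence
\[
\E\cos(\lambda_jX_1)\ge\omega/6=\eta/12\qquad\text{for all }j\ge j_0 .
\]

The Riesz product $\Pi_n(x)=\prod_{j=j_0}^n\big(1+\frac\eta{24}\cos(\lambda_jx)\big)$ has period $1$ and mean $1$. From $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ we get
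\[
\E\log\Pi_n(X_1)\ge(n-j_0+1)\,\eta^2/576 .
\]
Apply \eqref{gibbs} with $r=16^{-n}$ and the probability density $\psi(x)=\frac132^{-|\lfloor x\rfloor|}\Pi_n(x)$. The oscillation of $\log\psi$ on the $r$-cells is bounded uniformly in $n$. So $h(r)\le\log(1/r)-n\eta^2/576+C$, and
\[
1-\D\ge\frac{\eta^2}{576\log16}\ge\frac{\eta^2}{1600}.
\]

\paragraph{A wide band.}
Let $\rho=\lfloor\kappa\rfloor\ge3$, $L=\log^2\rho$ and $t_j=1-L\smax^{-2}\rho^{-2j}$. For every large $j$, use on $[t_j,t_{j+1})$ the volatility $\smax$ until $\rho^jX$ hits an integer, and $\smin$ afterwards. Before the first of these intervals use $\smax$.

If no integer is hit, a Gaussian increment of variance at least $L/2$ has fallen into a prescribed interval of length $1$. This has probability at most $L^{-1/2}$. From the hit until time $1$, the martingale $\rho^jX$ accumulates quadratic variation at most $L/\kappa^2+L/\rho^2\le2L/\rho^2$. By Chebyshev's inequality, $\rho^jX_1$ is therefore within $L/\rho$ of an integer with probability at least $1-3L^{-1/2}$.

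On this event the $(j+1)$th base-$\rho$ digit of the fractional part of $X_1$ takes one of at most $2L+2$ values. The entropy of this digit is thus at most
\[
\log2+\log(2L+2)+3L^{-1/2}\log\rho=\log(4L+4)+3 .
\]
Subadditivity gives $h(\rho^{-n})\le n(\log(4L+4)+3)+C$. Hence $\D\le(\log(4L+4)+3)/\log\rho$, as required.

\subsection{Proof of Theorem~\ref{switch}}

Only the lower bound remains. We hide one bit in a tree of nested cubes. The modes are claims about the labels of the tree, and the path of $X$ tests these claims at finer and finer scales.

\paragraph{Cubes and dates.}
By (AP), $\E[\|X_u-X_v\|^4\mid\mathcal F_t]\le C|u-v|^2$ for $u,v\ge t$. Kolmogorov's criterion then gives $R\ge1$, depending only on $d,\varkappa,\alpha$, such that
\begin{equation}\label{osc}
\Pb\Big(\sup_{u,v\in[t,t+\tau]}\|X_u-X_v\|>R\sqrt\tau\,\Big|\,\mathcal F_t\Big)\le\frac18 .
\end{equation}
Put $\Lambda=100d\varkappa R$ and $c_1=\min\{1,(\pi\alpha)^{d/2}/(8\varkappa\Lambda^d)\}$. For a large integer $\rho$ let
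\[
J=\rho^d,\qquad k=\lfloor c_1\rho^d\rfloor,
\]
and fix a prime $q>J$. We regard the digits $1,\dots,J$ as nonzero elements of $\mathbb F_q$. For $n\ge1$ and $0\le j\le n$ put
\[
t_j=1-\rho^{-2j},\qquad\beta_j=R\rho^{-j},\qquad a=\rho^{-n-1}.
\]

Divide $Q=[-\Lambda/2,\Lambda/2)^d$ repeatedly into $J$ congruent half-open cubes. A point $x\in Q$ then has digits $z_1(x),z_2(x),\dots$, and its cube of level $j$ has the address $w_j(x)=(z_1(x),\dots,z_j(x))$. Set $z_0\equiv1$. Let $\partial_j$ be the union of $\R^d\setminus Q$ and the boundaries of the cubes of level $j$. These closed sets increase with $j$.

\paragraph{Modes and costs.}
There is one special mode $*$. The other modes are the triples $(\pi_0,z,P)$, where $\pi_0\in\mathbb Z/2$ is a parity, $z$ is a digit, and $P$ is a polynomial of degree less than $k$ over $\mathbb F_q$. The initial mode is $(0,1,0)$. The number of modes, $m_0=2Jq^k+1$, does not depend on $n$.

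We declare the following switches, and no others, to be \textit{free}.
\begin{itemize}
\item The switch from $(j-1,z,P)$ to $(j,z',P')$, with parities taken modulo $2$, is free at $(t_j,x)$ for $1\le j\le n$ and $x\in Q$, provided that
\[
z=z_{j-1}(x),\qquad z'=z_j(x),\qquad P'(0)=P(z').
\]
\item Every switch to $*$ is free on the set $Z_*=\bigcup_{j=0}^n[t_j,1]\times\partial_j$.
\end{itemize}
Let $c_{ii'}(t,x)$ be the minimum of $a$ and the parabolic distance from $(t,x)$ to the set where the switch from $i$ to $i'$ is free. The distance to the empty set is infinite. These costs satisfy (AC).

\paragraph{Rewards.}
A \textit{labelling} assigns to every address $w$ of length at most $n$ a polynomial $P_w$ of degree less than $k$, such that
\[
P_{wz}(0)=P_w(z).
\]
At the leaves, that is, the addresses of length $n$, the polynomials are required to be constant. We call $P_w(0)$ the label of $w$. The \textit{correct mode} of level $j$ at $x\in Q$ is
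\[
\mathsf m_j(x)=(j\bmod2,\ z_j(x),\ P_{w_j(x)}).
\]
Let $g_i(x)=0$ if $x\notin Q$ or $i\in\{*,\mathsf m_n(x)\}$. Otherwise let
\[
g_i(x)=-\min\{a,\operatorname{dist}(x,\partial_n)\},
\]
with distances in the maximum norm. Each $g_i$ vanishes on $\partial_n$ and belongs to $\mathcal L_d$. One evaluation reveals at most the label of one leaf. The total payoff of a strategy is never positive.

\begin{lem}\label{gap}
Let $\rho$ be sufficiently large, depending only on $d,\varkappa,\alpha$. If $P_\emptyset\equiv0$, then $V=0$. If $P_\emptyset\equiv1$, then $V\le-(2\rho)^{-n-1}$.
\end{lem}

\noindent\textit{Proof.}
Let $P_\emptyset\equiv0$, so that the initial mode is correct. When $(t,X_t)$ first hits $Z_*$, switch to $*$ and stay there. At each earlier date $t_j$ with $j\ge1$, switch to $\mathsf m_j(X_{t_j})$. Before $Z_*$ is hit, the continuous path cannot leave its cube of level $j$ after time $t_j$. So all these switches are free and the terminal reward is $0$. This strategy makes at most $n+1$ switches.

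Now let $P_\emptyset\equiv1$ and fix any strategy. Call a switch \textit{cheap} if it costs less than $a$. A cheap switch at $(t,x)$ is free at some point $(t',x')$ with $|t-t'|<a^2$ and $\|x-x'\|<a$.

Put $t_0^+=0$ and $t_j^\pm=t_j\pm a^2$ for $1\le j\le n$. The windows $[t_j^-,t_j^+]$ are disjoint, and
\begin{equation}\label{step}
\tfrac12\rho^{-2(j-1)}\le t_j^+-t_{j-1}^+\le\rho^{-2(j-1)} .
\end{equation}
Let $Y_j=X_{t_j^+}$, and let $I_j$ be the mode after all switches up to time $t_j^+$.

We define an $\mathcal F_{t_{j-1}^+}$-measurable set $E_j$ of digits. It is empty if $I_{j-1}=*$ or $Y_{j-1}\notin Q$. Otherwise write $I_{j-1}=(\pi_0,z,P)$ and $w=w_{j-1}(Y_{j-1})$. Then $E_j$ consists of $z$ and, if $P\ne P_w$, of the digits at which $P$ and $P_w$ agree. Thus $|E_j|\le k$.

Let $G_0$ be the whole probability space. Let $G_j$ be the part of $G_{j-1}$ on which
\begin{itemize}
\item[(a)] $\|X_t-Y_{j-1}\|\le\beta_{j-1}$ for all $t\in[t_{j-1}^+,t_j^+]$,
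\item[(b)] $\|X_t-Y_j\|\le\beta_j$ for all $t\in[t_j^-,t_j^+]$,
\item[(c)] $\operatorname{dist}(Y_j,\partial_j)>3\beta_j$,
\item[(d)] $z_j(Y_j)\notin E_j$.
\end{itemize}
Condition (c) also holds for $j=0$. On $G_{j-1}$, condition (a) keeps the path in the cube $w$, at distance more than $2\beta_{j-1}$ from $\partial_{j-1}$.

We estimate probabilities on $G_{j-1}$, conditionally on $\mathcal F_{t_{j-1}^+}$. By \eqref{osc}, each of (a) and (b) fails with probability at most $1/8$.

If (a) holds and (c) fails, some coordinate of $Y_j$ is within $3\beta_j$ of a lattice of spacing $\ell=\Lambda\rho^{-j}$. A unimodal density $\phi$ satisfies $\sum_{l\in\mathbb Z}\phi(x+l\ell)\le1/\ell+\sup\phi$. By (AP) and \eqref{step}, this event has probability at most
\[
6d\varkappa\Big(\frac R\Lambda+\frac R{\rho\sqrt{\pi\alpha}}\Big),
\]
which is at most $1/8$ for large $\rho$.

If (a) holds and (d) fails, then $Y_j$ lies in one of at most $k$ prescribed cubes of side $\ell$. This has probability at most $k\varkappa(\Lambda/(\rho\sqrt{\pi\alpha}))^d\le1/8$.

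Hence $\Pb(G_n)\ge2^{-n}$. Let $G$ be the part of $G_n$ on which $\|X_t-Y_n\|\le\beta_n$ for all $t\ge t_n^+$. By \eqref{osc}, $\Pb(G)\ge2^{-n-1}$.

Consider a path in $G$ on which all switches are cheap. We show by induction that
\begin{equation}\label{wrong}
I_j\notin\{*,\mathsf m_j(Y_j)\},\qquad0\le j\le n .
\end{equation}
No switch is cheap at time $0$, so this holds for $j=0$. Assume it for $j-1$.

During $[t_{j-1}^+,t_j^-]$, a cheap switch to $*$ requires $X_t$ to be within $a$ of $\partial_{j-1}$. During $[t_j^-,t_j^+]$, it requires $X_t$ to be within $a$ of $\partial_j$. Since $a\le\beta_j$, conditions (a)--(c) exclude both.

Any other cheap switch in $(t_{j-1}^+,t_j^+]$ occurs in the $j$th window. By (b) and (c), it is free at a point $(t_j,x')$ with $w_j(x')=w_j(Y_j)$. It changes the parity from $j-1$ to $j$, so there is at most one such switch.

Suppose that $I_j=\mathsf m_j(Y_j)$, and write $z'=z_j(Y_j)$. If there was no switch, then $z'=z\in E_j$. If there was one, then $I_{j-1}$ has the parity and the digit of $\mathsf m_{j-1}(Y_{j-1})$. The induction hypothesis then forces $P\ne P_w$. The switching rule gives $P(z')=P_{wz'}(0)=P_w(z')$, so again $z'\in E_j$. Both cases contradict (d), and \eqref{wrong} is proved.

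After $t_n^+$ the path stays in its cube of level $n$, at distance more than $2\beta_n$ from $\partial_n$. No switch is cheap there, and by \eqref{wrong} the terminal reward is $-a$. So on $G$ the strategy loses at least $a$, either in a switch or at the end. Hence $V\le-a2^{-n-1}$. \hfill$\square$

\paragraph{Hiding the root.}
Given $P_\emptyset\equiv0$ or $P_\emptyset\equiv1$, draw a labelling from the root downwards. At levels $1,\dots,n-1$, choose each $P_w$ independently and uniformly among the polynomials of degree less than $k$ with the prescribed value at $0$. By interpolation, any $k-1$ children of such a node have independent uniform labels, whatever the label of the node is.

We claim that, in a subtree of height $l\le n-1$, the joint law of any fixed set of fewer than $k^l$ leaf labels does not depend on the label at the top. For $l=0$ the set is empty. For $l\ge1$, at most $k-1$ children have $k^{l-1}$ or more of the chosen leaves below them, and the labels of these children are independent and uniform. Given the labels of all children, their subtrees are independent. By induction, the chosen leaves below each remaining child have a law that does not depend on its label. This proves the claim.

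Thus any fixed set of fewer than $k^{n-1}$ leaf labels has the same law for both roots. Once the internal randomness of an algorithm is fixed, each of its transcripts is the event that certain leaves carry certain labels. So the event that it makes fewer than $k^{n-1}$ evaluations and returns at least $-\varepsilon$ has the same probability for both roots.

Take the largest $n$ with $(2\rho)^{-n-1}>2\varepsilon$, and an algorithm of accuracy $\varepsilon$ and worst-case expected cost $N$. By Lemma~\ref{gap}, this probability is at least $2/3-N/k^{n-1}$ for $P_\emptyset\equiv0$, and at most $1/3$ for $P_\emptyset\equiv1$. Hence
\[
N\ge\tfrac13k^{n-1}\ge c\,\varepsilon^{-\log k/\log(2\rho)} .
\]
As $\rho\to\infty$, the exponent $\log k/\log(2\rho)$ tends to $d$. Fix $\rho$ for which it exceeds $d-\delta$. This proves the theorem for $m=m_0$. For larger $m$, add modes with reward $0$ that cost $1$ to enter and to leave.

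\subsection{Proof of Corollary~\ref{positive}}

Take the problem just constructed and put $c_0=1/(4(n+1))$. Use the modes $(l,i)$, where $l\in\{0,\dots,n+1\}$ is a counter that starts at $0$. For $i'\ne i$, the switch from $(l,i)$ to $(l+1,i')$ costs $c_0+c_{ii'}$. Every other switch costs $1$. The reward in mode $(l,i)$ is $g_i+lc_0$.

A strategy that uses only switches of the first kind earns the same as in the original problem. A switch of the second kind is worse than making no further switches, because all rewards lie in $[-a,1/4]$. So the new value is at most the old one. When $P_\emptyset\equiv0$ it is still $0$, since the optimal strategy in Lemma~\ref{gap} makes at most $n+1$ switches. The lower bound therefore carries over. As $n=O(\log(1/\varepsilon))$, both the number of modes and $1/c_0$ are $O(\log(1/\varepsilon))$.

\begin{thebibliography}{99}

\bibitem{ACL}
L.~A. Abbas-Turki, J.-F. Chassagneux, J.-P. Lemor, G.~Loeper and S.~Sananes.
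\newblock Stochastic policy gradient methods in the uncertain volatility model.
\newblock arXiv:2605.06670, 2026.

\bibitem{ACLP}
R.~A\"{\i}d, L.~Campi, N.~Langren\'e and H.~Pham.
\newblock A probabilistic numerical method for optimal multiple switching problem and application to investments in electricity generation.
\newblock arXiv:1210.8175, 2012.

\bibitem{ALP}
M.~Avellaneda, A.~Levy and A.~Par\'as.
\newblock Pricing and hedging derivative securities in markets with uncertain volatilities.
\newblock {\em Appl. Math. Finance}, 2:73--88, 1995.

\bibitem{Bel}
D.~Belomestny.
\newblock The cost of solving a discounted Bellman equation at one state.
\newblock arXiv:2612.24076, 2026.

\bibitem{BKS}
D.~Belomestny, M.~Kaledin and J.~Schoenmakers.
\newblock Semi-tractability of optimal stopping problems via a weighted stochastic mesh algorithm.
\newblock arXiv:1906.09431, 2019.

\bibitem{BSZ}
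D.~Belomestny, J.~Schoenmakers and V.~Zorina.
\newblock Weighted mesh algorithms for general Markov decision processes: convergence and tractability.
\newblock arXiv:2407.00388, 2024.

\bibitem{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K. Warmuth.
\newblock Occam's razor.
\newblock {\em Inform. Process. Lett.}, 24:377--380, 1987.

\bibitem{CL}
R.~Carmona and M.~Ludkovski.
\newblock Pricing asset scheduling flexibility using optimal switching.
\newblock {\em Appl. Math. Finance}, 15:405--447, 2008.

\bibitem{CT}
C.-S. Chow and J.~N. Tsitsiklis.
\newblock The complexity of dynamic programming.
\newblock {\em J. Complexity}, 5:466--488, 1989.

\bibitem{DHP}
L.~Denis, M.~Hu and S.~Peng.
\newblock Function spaces and capacity related to a sublinear expectation: application to $G$-Brownian motion paths.
\newblock {\em Potential Anal.}, 34:139--161, 2011.

\bibitem{EMZ}
R.~Eldan, D.~Mikulincer and A.~Zhai.
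\newblock The CLT in high dimensions: quantitative bounds via martingale embedding.
\newblock {\em Ann. Probab.}, 48:2494--2524, 2020.

\bibitem{FK}
E.~B. Fabes and C.~E. Kenig.
\newblock Examples of singular parabolic measures and singular transition probability densities.
\newblock {\em Duke Math. J.}, 48:845--856, 1981.

\bibitem{HS}
M.~Hochman and P.~Shmerkin.
\newblock Local entropy averages and projections of fractal measures.
\newblock {\em Ann. of Math.}, 175:1001--1059, 2012.

\bibitem{HJK}
M.~Hutzenthaler, A.~Jentzen and T.~Kruse.
\newblock Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities.
\newblock {\em Found. Comput. Math.}, 22:905--966, 2022.

\bibitem{JKRS}
A.~Juma, V.~Kabanets, C.~Rackoff and A.~Shpilka.
\newblock The black-box query complexity of polynomial summation.
\newblock {\em Comput. Complexity}, 18:59--79, 2009.

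\bibitem{KMN}
M.~Kearns, Y.~Mansour and A.~Y. Ng.
\newblock A sparse sampling algorithm for near-optimal planning in large Markov decision processes.
\newblock {\em Machine Learning}, 49:193--208, 2002.

\bibitem{KLP}
I.~Kharroubi, N.~Langren\'e and H.~Pham.
\newblock A numerical algorithm for fully nonlinear HJB equations: an approach by control randomization.
\newblock arXiv:1311.4503, 2013.

\bibitem{LFKN}
C.~Lund, L.~Fortnow, H.~Karloff and N.~Nisan.
\newblock Algebraic methods for interactive proof systems.
\newblock {\em J. ACM}, 39:859--868, 1992.

\bibitem{Lyons}
T.~J. Lyons.
\newblock Uncertain volatility and the risk-free synthesis of derivatives.
\newblock {\em Appl. Math. Finance}, 2:117--133, 1995.

\bibitem{Pap}
C.~H. Papadimitriou.
\newblock Games against nature.
\newblock {\em J. Comput. System Sci.}, 31:288--301, 1985.

\bibitem{Peng}
S.~Peng.
\newblock {\em Nonlinear Expectations and Stochastic Calculus under Uncertainty}.
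\newblock Springer, 2019.

\bibitem{Rust}
J.~Rust.
\newblock Using randomization to break the curse of dimensionality.
\newblock {\em Econometrica}, 65:487--516, 1997.

\bibitem{Shamir}
A.~Shamir.
\newblock How to share a secret.
\newblock {\em Comm. ACM}, 22:612--613, 1979.

\end{thebibliography}

\end{document}
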